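# When Gradient Disagreement Is Unavoidable in Looped Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A looped network splits the gradient of its shared weights into one contribution per block application, and the LoopAda optimizer damps coordinates whose contributions disagree. Two networks can compute the same function of weights and data while splitting its gradient differently. We ask how much disagreement is forced on every network of width $N$ that computes a given function from $T$ sequential inputs. For arbitrary differentiable functions, we bound the minimum from both sides through the martingale innovations of the gradient. For summed losses with fading memory, we determine the limit of the minimum divided by $T\log T$ at every width. In that setting, pooling damps all but at most $N$ coordinates of a nondegenerate pure-noise gradient, whatever the architecture. Both the count and the rate of damping are sharp. For a contracting $\tanh$ network read at its final state, the minimum grows linearly in $T$ at every width below the number of weights.

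## 1 Introduction

Weight sharing gives a gradient an internal structure that an optimizer can use. Tian and Shen [1] pool the squares of the contributions from individual block applications. Their optimizer, LoopAda, can predict better than Adam when disagreement is concentrated on nuisance coordinates, and worse when it is concentrated on signal coordinates. In their explicit regression models, the location of the disagreement is built into the block.

This leaves open whether disagreement belongs to the learning problem or only to its implementation. The following loops both compute $W\sum_{t=1}^Tx_t$ from zero initial states:
$$
h_t=h_{t-1}+Wx_t, \tag{1}
$$
$$
z_t=z_{t-1}+\frac{x_t}{T-t+1},\qquad h_t=h_{t-1}+Wz_t. \tag{2}
$$
They have the same losses, gradients, and Adam trajectories. For white inputs, however, the squared dispersion factor is $T$ in (1) and the harmonic number $H_T=\sum_{m\le T}1/m$ in (2). Equal contributions would give the value one.

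We study how far such rewriting can go. The logarithm in (2) cannot be removed by any network whose state is much smaller than its weight vector. An application can receive credit for inputs that have not yet arrived only along directions of weight space recorded in the state.

- **Bounds at finite depth.** The least disagreement at width $N$ is controlled by the eigenvalues, beyond the first $N$, of the covariances of the gradient's innovations (Theorem 1). For large weight matrices, loop (2) is nearly optimal among narrow networks (Corollary 4.1).
- **An exact law under fading memory.** We obtain the leading constant of the $T\log T$ law for nonlinear networks and show that this order also holds in probability (Theorem 2). Damping of pure-noise coordinates is therefore automatic, with at most $N$ exceptions (Corollary 4.2).
- **A width threshold for terminal readouts.** A contracting $\tanh$ network has, up to a constant, the largest unavoidable dispersion of any function. A running average of its weights removes almost all of it (Theorem 3).

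### Related Work

The closest work is [1], which realizes prescribed dispersion factors for a linear predictor and lists the identification of noise-sensitive parameters from disagreement as future work. DeepLoop [2] derives residual scalings from the alignment of contributions in a given architecture. Kim [3] studies how gradient measurements change between parameter values that represent one function. We fix the entire map from parameters to functions and vary the network that computes it. We know of no earlier lower bound on disagreement that holds across such networks.

Optimizing sensitivity over equivalent realizations is classical for linear filters [4], and low-sensitivity recurrent networks were proposed in [5]. Our smoothing rule is the certainty-equivalent rule of consumption smoothing [6]. Its continuous-time cost appears in tracking problems with a random terminal constraint [7]. Controls in those problems are adapted, whereas backpropagated contributions depend on future inputs. Our results determine how much a state of width $N$ can gain from this dependence. The asymptotic analysis uses Gordin's martingale approximation [8].

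## 2 Causal Realizations and Gradient Contributions

Let $x=(x_1,\dots,x_T)$ be a random input sequence, with $T\ge2$. Put $\mathcal F_t=\sigma(x_{1:t})$, with $\mathcal F_0$ trivial. Let $f_w(x)\in\mathbb R^k$ be continuously differentiable in $w\in\mathbb R^p$. It may be a prediction or a loss.

A *realization of width $N\ge1$* is a recursion
$$
h_0=0,\qquad h_t=F_t(w,h_{t-1},x_{1:t})\in\mathbb R^N\quad(t<T),\qquad f_w(x)=F_T(w,h_{T-1},x_{1:T}),
$$
valid for all $w$ and $x$. Each $F_t$ is measurable and continuously differentiable in $(w,h)$. Encoders and readouts are absorbed into $F_1$ and $F_T$.

The blocks may depend on $t$, perform unlimited computation, and reread earlier inputs. They cannot read future inputs. Everything else passed between applications, including cached activations, counts toward $N$. Lower bounds for this class apply in particular to ordinary loops with one repeated block.

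Fix a parameter value $w_0$. Let $J_t\in\mathbb R^{k\times p}$ be the derivative of the output with respect to the copy of $w$ used by application $t$, evaluated at $w_0$. The sum $J=\sum_tJ_t=\partial_wf_{w_0}(x)$ does not depend on the realization. We write $\|\cdot\|$ for the Frobenius norm and assume $0<\mathbb E\|J\|^2<\infty$. Define the disagreement and the squared dispersion factor by
$$
\mathcal D=T\sum_{t=1}^T\|J_t-J/T\|^2,\qquad \kappa^2=1+\frac{\mathbb E\mathcal D}{\mathbb E\|J\|^2}.
$$
Let $\mathcal E_N$ and $\kappa_N^2$ be the infima of $\mathbb E\mathcal D$ and $\kappa^2$ over realizations of width $N$.

When $f_w$ is a loss, $J_t$ is the contribution $g_t$ of [1], and $g=J$. LoopAda's pooled statistic is $Q_j=T\sum_tg_{t,j}^2$, so that $\mathcal D=\sum_j(Q_j-g_j^2)$. The quantity $1-\kappa^{-2}$ is the population version of the disagreement-energy fraction in [1]. When $f_w$ is a predictor, an independent isotropic residual gives the loss gradient the same $\kappa^2$.

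We use the martingale projections $\Pi_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$ and put
$$
\Delta_s=\Pi_sJ,\qquad \Sigma_{s,\tau}=\mathbb E(\Delta_s^\top\Delta_s\mid\mathcal F_\tau),\qquad c_s=\frac{s-1}{T-s+1}.
$$
For a positive semidefinite $p\times p$ matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, let $\operatorname{tail}_N(A)=\sum_{j>N}\lambda_j$. By Ky Fan's principle, this is the minimum of $\operatorname{tr}(PA)$ over orthogonal projectors $P$ of rank at least $p-N$.

## 3 Redistributing Gradient Contributions

A realization can reduce disagreement in two ways. It can spread each innovation over the remaining applications, or it can store an average of some weights for later use. For a square-integrable $\mathcal F_T$-measurable matrix $Y$, define its smoothing by
$$
\mathsf A_tY=\frac{\mathbb EY}{T}+\sum_{s\le t}\frac{\Pi_sY}{T-s+1}.
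$$
This sequence is adapted and sums to $Y$.

**Proposition 3.1 (Smoothing and storage).**

*(a) The cost $\mathcal V(Y)=T\sum_t\mathbb E\|\mathsf A_tY-Y/T\|^2$ satisfies*
$$
\mathcal V(Y)=\sum_{s=1}^Tc_s\,\mathbb E\|\Pi_sY\|^2=\sum_{\tau=1}^{T-1}\frac{T\,\mathbb E\|Y-\mathbb E(Y\mid\mathcal F_\tau)\|^2}{(T-\tau)(T-\tau+1)}. \tag{3}
$$

*(b) Let $A_t\in\mathbb R^{N\times p}$ be $\mathcal F_t$-measurable and $\Lambda\in\mathbb R^{k\times N}$ be $\mathcal F_T$-measurable, with $\Lambda\sum_tA_t=J$. Then some realization of width $N$ has $J_t=\Lambda A_t$ almost surely.*

*(c) For any $N\le p$ coordinates, some realization of width $N$ has equal contributions on those coordinates. Moreover, $\kappa_N^2\le1+(T-1)(1-N/p)$.*

*Proof.* The coefficient of $\Pi_sY$ in $\mathsf A_tY-Y/T$ is $\mathbf 1_{s\le t}/(T-s+1)-1/T$. Its squares sum over $t$ to $c_s/T$, and orthogonality gives the first equality in (3). The second follows from $c_s=\sum_{\tau=1}^{s-1}T/\{(T-\tau)(T-\tau+1)\}$.

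For (b), use $h_t=h_{t-1}+A_tw$ for $t<T$ and output
$$
f_w(x)+\Lambda\Big(h_{T-1}-\sum_{t<T}A_tw\Big).
$$
The bracket vanishes when all applications use the same weights. Differentiating in each copy of $w$ gives the claim.

For (c), let $\mathcal C$ be the chosen coordinates and use $h_t=h_{t-1}+w_{\mathcal C}/T$. The last application evaluates $f$ with $w_{\mathcal C}$ replaced by $h_{T-1}+w_{\mathcal C}/T$. Columns in $\mathcal C$ then agree. Every other column is assigned wholly to application $T$ and adds $T-1$ times its squared norm to $\mathcal D$. Choosing the $N$ columns with the largest second moments gives the bound. ∎

If the entire input is available at the first application, then $\mathcal V(J)=0$. Disagreement in such models, including the orthogonal designs of [1], can be removed completely.

## 4 Minimal Disagreement

### 4.1 Finite-Depth Bounds for Arbitrary Functions

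**Theorem 1 (Innovation bounds).** *For every input distribution and every width $N$,*
$$
\mathcal E_N\ \ge\ \sum_{s=2}^T\ \max_{1\le\tau<s}\ \frac{\tau}{T-\tau}\,\mathbb E\operatorname{tail}_N(\Sigma_{s,\tau}). \tag{4}
$$
*For $N\ge k$,*
$$
\mathcal E_N\ \le\ \operatorname{tail}_{N-k}\Big(\sum_{s=2}^Tc_s\,\mathbb E\,\Delta_s^\top\Delta_s\Big)\ \le\ \mathcal V(J). \tag{5}
$$

Supplementary Section A gives the proof. The choice $\tau=s-1$ in (4) has weight $c_s$. Suppose the leading $N\ge k$ eigenvalues of every $\Sigma_{s,s-1}$ carry at most a fraction $\varepsilon$ of its trace. Then
$$
(1-\varepsilon)\,\mathcal V(J)\le\mathcal E_N\le\mathcal V(J).
$$
In this regime, the unavoidable disagreement is determined by when the gradient becomes known.

**Corollary 4.1 (The harmonic law).** *Let $f_w(x)=\sum_t\varphi(w,x_t)$ with independent, identically distributed inputs. Put $Z=\partial_w\varphi(w_0,x_1)$ and $\Sigma=\mathbb E(Z-\mathbb EZ)^\top(Z-\mathbb EZ)$. For $N\ge k$,*
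$$
\operatorname{tail}_N(\Sigma)\le\frac{\mathcal E_N}{T(H_T-1)}\le\operatorname{tail}_{N-k}(\Sigma).
$$
*In particular, take $f_W(x)=W\sum_tx_t$ with $W\in\mathbb R^{k\times d}$ and centered inputs of identity covariance. For $k\le N\le kd$,*
$$
1-\frac N{kd}\ \le\ \frac{\kappa_N^2-1}{H_T-1}\ \le\ 1-\frac N{kd}+\frac1d. \tag{6}
$$

*Proof.* Here $\Sigma_{s,\tau}=\Sigma$ for $\tau<s$, and $\sum_sc_s=T(H_T-1)$. In the linear case, $\Sigma=I_{kd}$ and $\mathbb E\|J\|^2=Tkd$. ∎

Loop (2) has contributions $\mathsf A_tJ$ at every $W$ and has width $k+d$. By (6), no realization of that width can remove more than a fraction $1/k+1/d$ of its disagreement.

### 4.2 An Exact Law for Losses with Fading Memory

Let the inputs be independent and identically distributed. Consider a scalar function
$$
f_w(x)=\sum_{t=1}^Tr_t(w,x_{1:t}),\qquad Z_t=\partial_wr_t(w_0,x_{1:t}),
$$
where $r_t$ does not depend on $T$. Gradients are row vectors, and $\|\cdot\|_q$ denotes the $L^q$ norm. Assume there are measurable functions $\zeta_m$, with $\zeta_0=0$, and numbers $\delta_m$ such that
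$$
\|Z_t-\zeta_m(x_{t-m+1:t})\|_4\le\delta_m\quad(t\ge1,\ 0\le m\le t),\qquad \sum_m\delta_m<\infty. \tag{7}
$$
This condition holds for smooth contracting recurrent networks with a loss at each step (Supplementary Section B.5). The lower bounds below also cover dependent measurements generated causally from independent noise, since $x_t$ may be taken to be that noise.

Under (7), the limits
$$
\mu=\lim_T\mathbb EJ/T,\qquad \Gamma=\lim_T\operatorname{Cov}(J)/T
$$
exist. Assume $\Gamma\ne0$. Put $G=\mu$ if $\mu\neq0$, and let $G$ be centered Gaussian with covariance $\Gamma$ otherwise. For $g\ne0$, let $\Gamma_g$ be the compression of $\Gamma$ to the hyperplane orthogonal to $g$.

**Theorem 2 (Minimal disagreement at every width).** *Assume (7), and fix $p$ and $N$.*

*(a) As $T\to\infty$,*
$$
\frac{\mathcal E_N}{T\log T}\ \longrightarrow\ \mathbb E\operatorname{tail}_{N-1}(\Gamma_G). \tag{8}
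$$

*(b) If $N<p$, then for every sequence of realizations of width $N$ and every $c>0$,*
$$
\limsup_{T\to\infty}\ \mathbb P\{\mathcal D<c\,\lambda_{N+1}(\Gamma)\,T\log T\}\le23\sqrt c.
$$

The proof is in Supplementary Sections B.1–B.4. Each state coordinate can absorb the gradient noise in one direction. One of these directions must follow the gradient itself, and the other $N-1$ are best placed on the leading eigenvectors of $\Gamma_G$.

By interlacing, the limit in (8) lies between $\operatorname{tail}_N(\Gamma)$ and $\operatorname{tail}_{N-1}(\Gamma)$. If $\mu=0$, $\Gamma=I_p$, and $N<p$, then
$$
\kappa_N^2\sim(1-N/p)\log T.
$$
Part (b) shows that the lower bound is not an effect of rare inputs.

**Consequences for pooling.** Take $f_w$ to be the training loss. With zero initial moments and $\epsilon=0$, LoopAda's first direction before norm matching is $u_j=g_j/\sqrt{Q_j}$, where $0/0=0$. Adam's first direction has modulus one in every coordinate with $g_j\ne0$.

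**Corollary 4.2 (Pure-noise coordinates must disagree).** *Assume (7). Let $\mathcal N$ be a set of more than $N$ coordinates on which $\mu$ vanishes and the principal submatrix of $\Gamma$ is nonsingular. For every sequence of realizations of width $N$, the $(N+1)$th largest of the values $|u_j|$, $j\in\mathcal N$, is $O_{\mathbb P}\{(\log T)^{-1/2}\}$. Neither the count $N$ nor the rate can be improved.*

*Proof.* Fix $\mathcal C\subset\mathcal N$ with $N+1$ elements and freeze the other weights. Theorem 2(b) gives $T\log T/\max_{j\in\mathcal C}Q_j=O_{\mathbb P}(1)$. Lemma B.1 gives $g_j=O_{\mathbb P}(\sqrt T)$ on $\mathcal N$. Hence $\min_{j\in\mathcal C}|u_j|=O_{\mathbb P}\{(\log T)^{-1/2}\}$. Maximizing over the finitely many sets $\mathcal C$ proves the bound.

Proposition 3.1(c) gives $|u_j|=1$ on any $N$ chosen coordinates whenever $g_j\ne0$. For the rate, use the width-one realization $J_t=\mathsf A_tJ$. By (3) and Lemma B.1, it has $Q_j=g_j^2+O_{\mathbb P}(T\log T)$. On $\mathcal N$, the ratio $g_j/\sqrt T$ has a nondegenerate normal limit, so $1/|u_j|=O_{\mathbb P}(\sqrt{\log T})$. ∎

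The same width-one realization has $u_j\to\operatorname{sign}(\mu_j)$ in probability whenever $\mu_j\ne0$. For a minibatch of $b$ independent sequences, the corollary applies with $bN$ in place of $N$.

### 4.3 A Width Threshold for Terminal Readouts

When only the final state of a contracting network is read, most of the gradient is determined in the last few applications. Consider
$$
h_t=\tanh(Wh_{t-1}+x_t),\qquad h_0=0,\qquad f_W(x)=\mathbf 1^\top h_T, \tag{9}
$$
with $W\in\mathbb R^{n\times n}$ and independent standard Gaussian inputs.

**Theorem 3 (Linear growth below the number of weights).** *Let $T\ge3$. Suppose $\|W\|_{\rm op}\le\rho<1$ and the absolute row sums of $W$ are at most $K$. There are positive constants $c,C$, depending only on $(\rho,K)$, such that for $N\le n^2$,*
$$
c\,T(1-N/n^2)\ \le\ \kappa_N^2-1\ \le\ T(1-N/n^2).
$$
*The realization*
$$
\bar W_t=\bar W_{t-1}+(W-\bar W_{t-1})/t,\qquad h_t=\tanh(\bar W_th_{t-1}+x_t) \tag{10}
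$$
*has width $n^2+n$, reads each input once, and satisfies $\kappa^2\le1+C/T$.*

Supplementary Section C gives the proof. The lag in (4) is essential here. The matrix $\Sigma_{T,T-1}$ has rank at most $n$, while $\Sigma_{T,T-2}$ has rank $n^2$.

## 5 Illustration with Repeated Measurements

Let the input coordinates in (1) be independent stationary Gaussian AR(1) processes with unit variance and autocorrelation $\varrho$. Then $\Sigma_{s,\tau}=v_sI_p$ for $\tau<s$, where
$$
v_1=\Big(\sum_{i=0}^{T-1}\varrho^i\Big)^2,\qquad v_s=(1-\varrho^2)\Big(\sum_{i=0}^{T-s}\varrho^i\Big)^2\quad(s\ge2).
$$
Put $V=\sum_sv_s$. Loop (1) has $\kappa^2=T^2/V$. By Theorem 1, $\kappa_N^2\to1+\sum_sc_sv_s/V$ when $N\ge k$ and $N/p\to0$. Table I evaluates these formulas.

**Table I.** Squared dispersion factors and disagreement-energy fractions at $T=8$.

| $\varrho$ | $\kappa^2$ in (1) | Least $\kappa^2$ | Fraction in (1) | Least fraction |
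|---:|---:|---:|---:|---:|
| −.85 | 63.37 | 3.44 | .984 | .709 |
| −.50 | 20.58 | 3.31 | .951 | .698 |
| 0 | 8.00 | 2.72 | .875 | .632 |
| .85 | 1.46 | 1.35 | .317 | .260 |

The initial nuisance fractions reported in [1] at the three nonzero correlations are .984, .951, and .312, close to those of loop (1). In the dense linear model, most of the contrast in $\kappa^2$ is due to the realization, although the ordering survives at the minimum. The diagonal block of [1] has one state coordinate per input weight, so these minimum values do not constrain that block.

## 6 Discussion

The advantage studied in [1] requires large dispersion on nuisance coordinates and small dispersion on signal coordinates. Corollary 4.2 supplies the first requirement for every narrow realization when gradient noise arrives over time. The second must come from the architecture. With one extra state coordinate, a network can add a large multiple of any weight to its output at one application and subtract it at the next. Norm matching also discards a common scale, so our results alone imply no ordering of prediction risks.

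The lower bounds permit unlimited computation within a block. The general constructions that attain them use this freedom, reread inputs, and depend on $w_0$ and the input law. Loops (2) and (10) need none of these features. It remains open to determine the minimum for nonlinear networks under a fixed computational budget per application.

# Supplementary Material

## Guide to the Proofs

| Main-text result | Proof location |
|---|---|
| Theorem 1 | Section A |
| Theorem 2(a) | Sections B.1–B.3 |
| Theorem 2(b) | Section B.4 |
| Condition (7) for contracting networks | Section B.5 |
| Theorem 3 | Section C |

## A Proof of Theorem 1

*Step 1: The constraint imposed by the state.* Fix a realization and $1\le\tau<T$. Let $S_\tau\in\mathbb R^{N\times p}$ be the total derivative of $h_\tau$ with respect to $w$ at $w_0$. Let $P_\tau$ be the orthogonal projector onto $\ker S_\tau$. It is $\mathcal F_\tau$-measurable and has rank at least $p-N$.

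The first $\tau$ applications affect the output only through $h_\tau$. By the chain rule, $C_\tau=\sum_{t\le\tau}J_t$ is a left multiple of $S_\tau$. Hence
$$
C_\tau P_\tau=0. \tag{A.1}
$$

*Step 2: The cost of one innovation.* We may assume $\mathbb E\mathcal D<\infty$, so that every $J_t$ is square integrable. For $s>\tau$, right multiplication by $P_\tau$ commutes with $\Pi_s$. Put $X_t=\Pi_s(J_t-J/T)P_\tau$. Equation (A.1) and $\sum_tJ_t=J$ give
$$
\sum_{t\le\tau}X_t=-\frac\tau T\Delta_sP_\tau,\qquad \sum_{t>\tau}X_t=\frac\tau T\Delta_sP_\tau .
$$
Applying Cauchy–Schwarz to both sums yields
$$
T\sum_t\|X_t\|^2\ge\frac{\tau^2}{T}\Big(\frac1\tau+\frac1{T-\tau}\Big)\|\Delta_sP_\tau\|^2=\frac{\tau}{T-\tau}\|\Delta_sP_\tau\|^2 .
$$

*Step 3: Summation.* The projections $\Pi_s$ have orthogonal ranges, so
$$
\mathbb E\mathcal D\ge\sum_sT\sum_t\mathbb E\|\Pi_s(J_t-J/T)\|^2 .
$$
For any deterministic choices $1\le\tau(s)<s$, Step 2 therefore gives
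$$
\mathbb E\mathcal D\ge\sum_{s=2}^T\frac{\tau(s)}{T-\tau(s)}\,\mathbb E\operatorname{tr}\{P_{\tau(s)}\Sigma_{s,\tau(s)}\}. \tag{A.2}
$$
Ky Fan's principle proves (4).

*Step 4: The upper bound.* Let the columns of $B$ be $\min(N-k,p)$ leading orthonormal eigenvectors of the matrix in (5). Apply Proposition 3.1(b) with
$$
\Lambda=(I_k,\ JB),\qquad A_t=\begin{pmatrix}(\mathsf A_tJ)(I-BB^\top)\\ B^\top/T\end{pmatrix}.
$$
The term $JBB^\top/T$ in $J_t$ is constant in $t$. Thus $\mathbb E\mathcal D=\mathcal V\{J(I-BB^\top)\}$, and (3) gives (5). ∎

## B Proof of Theorem 2

Constants $C$ do not depend on $T$ or on time indices. The nuclear norm is $\|\cdot\|_*$.

### B.1 Martingale Approximation

We use two classical results. Normalized sums of stationary ergodic square-integrable martingale differences are asymptotically normal, with the covariance of one difference [9]. Martingale differences $d_s$ also satisfy $\|\sum_sd_s\|_4^2\le C\sum_s\|d_s\|_4^2$, by the inequalities of Burkholder [10] and Minkowski.

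**Lemma B.1.** *Under (7), there are $\mu$, $\Gamma$, and $\varepsilon_m\to0$ such that:*

1. *$\mathbb EJ=T\mu+O(1)$, $\operatorname{Cov}(J)/T\to\Gamma$, and $(J-T\mu)/\sqrt T$ converges in law to a centered Gaussian with covariance $\Gamma$;*
2. *$\|\sum_{s=a+1}^b\Delta_s\|_4\le C\sqrt{b-a}$ for $0\le a<b\le T$;*
3. *$\mathbb E\|\Sigma_{s,\tau}-\Gamma\|_*\le\varepsilon_m$ whenever $\tau+m\le s\le T-m$.*

*Proof.* Extend the inputs to a two-sided independent sequence with filtration $\mathcal G_t$. Define $\Pi_s$ using $\mathcal G_t$. This leaves its action on functions of $x_{1:T}$ unchanged.

By (7), the variables $\zeta_m(x_{t-m+1:t})$ are Cauchy in $L^4$. Their limit $\bar Z_t$ is stationary and satisfies $\|\bar Z_t-\zeta_m\|_4\le\delta_m$ and $\|Z_t-\bar Z_t\|_4\le2\delta_t$. Put $\mu=\mathbb E\bar Z_0$. Then $\mathbb EJ=T\mu+O(1)$.

For $t\ge s$, the projection $\Pi_s$ annihilates $\zeta_{t-s}(x_{s+1:t})$. Hence $\Pi_sZ_t$ and $\Pi_s\bar Z_t$ have $L^4$ norm at most $2\delta_{t-s}$. Since $\Delta_s=\sum_{t=s}^T\Pi_sZ_t$, assertion 2 follows.

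The variables $\bar\Delta_s=\sum_{t\ge s}\Pi_s\bar Z_t$ are stationary ergodic martingale differences, and
$$
\|\Delta_s-\bar\Delta_s\|_2\le C\sum_{i\ge m}\delta_i\qquad(m\le s\le T-m). \tag{B.1}
$$
By orthogonality, $\|\sum_{s=1}^T(\Delta_s-\bar\Delta_s)\|_2^2=o(T)$. Assertion 1 follows with $\Gamma=\mathbb E\bar\Delta_0^\top\bar\Delta_0$.

Reverse martingale convergence and Kolmogorov's zero–one law give $\mathbb E(\bar\Delta_0^\top\bar\Delta_0\mid\mathcal G_{-m})\to\Gamma$ in $L^1$. Assertion 3 follows from stationarity, the inclusion $\mathcal F_\tau\subset\mathcal G_{s-m}$, Jensen's inequality, and (B.1). ∎

Put $\psi(0)=0$ and $\psi(g)=\operatorname{tail}_{N-1}(\Gamma_g)$ for $g\ne0$. By Ky Fan's principle,
$$
\psi(g)=\min\{\operatorname{tr}(P\Gamma):\ gP=0,\ \operatorname{rank}P\ge p-N\}\qquad(g\neq0), \tag{B.2}
$$
where $P$ ranges over orthogonal projectors. The function $\psi$ is bounded, invariant under positive scaling, and continuous away from zero.

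Let $a_T=T$ if $\mu\ne0$ and $a_T=\sqrt T$ otherwise. Then $J/a_T$ converges in law to $G$, and $G\neq0$ almost surely.

### B.2 The Lower Bound in (8)

It suffices to consider realizations along a sequence of depths with $\mathbb E\mathcal D\le CT\log T$. Cauchy–Schwarz gives
$$
\mathbb E\Big\|C_\tau-\frac\tau TJ\Big\|^2=\mathbb E\Big\|\sum_{t>\tau}(J_t-J/T)\Big\|^2\le C(T-\tau)\log T.
$$
For $T-\tau\le T/\log^2T$, this is $o(T)$. Thus $C_\tau/a_T$ converges in law to $G$ along every sequence of such indices. It follows that $\mathbb E\psi(C_\tau)\to\mathbb E\psi(G)$ uniformly over them.

Fix $m\ge1$. For $2m\le T-\tau\le T/\log^2T$ and $s=\tau+m$, Lemma B.1, (A.1), and (B.2) give
$$
\mathbb E\operatorname{tr}(P_\tau\Sigma_{s,\tau})\ge\mathbb E\operatorname{tr}(P_\tau\Gamma)-\varepsilon_m\ge\mathbb E\psi(C_\tau)-\varepsilon_m .
$$
The weights $\tau/(T-\tau)$ over this range sum to $\{1+o(1)\}T\log T$. Keeping only these terms in (A.2) yields
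$$
\liminf_T\frac{\mathbb E\mathcal D}{T\log T}\ge\mathbb E\psi(G)-\varepsilon_m .
$$
Now let $m\to\infty$. ∎

### B.3 The Upper Bound in (8)

For $N\ge p$, both $\mathcal E_N$ and $\psi$ vanish. Assume $N<p$. We choose the stored directions late in the sequence, when the direction of $J$ is nearly known. A final scalar multiplier absorbs the noise along that direction.

*Step 1: Choice of directions.* Put $L=\lceil T/\log T\rceil$, $\sigma=T-L$, and
$$
M=\mathbb E(J\mid\mathcal F_\sigma),\qquad R_\tau=\sum_{s=\sigma+1}^{\tau}\Delta_s,\qquad R=R_T .
$$
Since $\mathbb E\|R_\tau\|^2\le CL=o(T)$, the vector $M/a_T$ converges in law to $G$.

On $\{M\ne0\}$, let $b=M/\|M\|$. Let the columns of $B$ be $N-1$ leading orthonormal eigenvectors of $\Gamma_M$, chosen measurably in the hyperplane orthogonal to $b$. Put $P=I-b^\top b-BB^\top$, so that $\operatorname{tr}(P\Gamma)=\psi(M)$. On $\{M=0\}$, whose probability tends to zero, put $B=0$ and $P=I$. Then
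$$
\mathbb E\operatorname{tr}(P\Gamma)\to\mathbb E\psi(G). \tag{B.3}
$$

*Step 2: Factorization of the gradient.* Fix $0<\eta<1/2$. Choose a smooth $\theta:\mathbb R^p\to[0,1]$ with $\theta(0)=1$ and support in the ball of radius $\eta$. Constants may now depend on $\eta$. On $\{M\ne0\}$, define for $\tau\ge\sigma$
$$
\Upsilon(z)=\frac{b+z(I-BB^\top)}{1+\theta(z)\langle z,b\rangle},\qquad Y_\tau=\|M\|\,\Upsilon\Big(\frac{R_\tau}{\|M\|}\Big),\qquad \pi=1+\theta\Big(\frac R{\|M\|}\Big)\frac{\langle R,b\rangle}{\|M\|}.
$$
On $\{M=0\}$, put $Y_\tau=R_\tau$ and $\pi=1$. Each $Y_\tau$ is $\mathcal F_\tau$-measurable. With $Y=Y_T$, both cases give
$$
J=\pi Y+RBB^\top,\qquad|\pi-1|\le\eta,\qquad Y_\sigma=M.
$$
The first two derivatives of $\Upsilon$ are bounded uniformly in $(b,B)$, and its derivative at zero is $z\mapsto zP$. Therefore $\|Y-M\|\le C\|R\|$ and
$$
\|Y-Y_\tau-(R-R_\tau)P\|\le C\xi_\tau\|R-R_\tau\|,\qquad \xi_\tau=\min\Big\{1,\frac{\|R\|+\|R_\tau\|}{\|M\|}\Big\}, \tag{B.4}
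$$
where $\xi_\tau=1$ on $\{M=0\}$. By Step 1, $\sup_\tau\|\xi_\tau\|_4\to0$.

*Step 3: The realization.* Apply Proposition 3.1(b) with
$$
\Lambda=(\pi,\ RB),\qquad A_t=\begin{pmatrix}\mathsf A_tY\\ \mathbf 1_{t>\sigma}B^\top/L\end{pmatrix}.
$$
The width is $N$. The triangle inequality gives
$$
\sqrt{\mathbb E\mathcal D}\le(1+\eta)\sqrt{\mathcal V(Y)}+\sqrt{(T/L)\,\mathbb E\|R\|^2}=(1+\eta)\sqrt{\mathcal V(Y)}+O(\sqrt T). \tag{B.5}
$$

*Step 4: The smoothing cost.* Write $e_\tau=\mathbb E\|Y-\mathbb E(Y\mid\mathcal F_\tau)\|^2$. Any $\mathcal F_\tau$-measurable predictor of $Y$ gives an upper bound for $e_\tau$.

For $\tau<\sigma$, the predictor $\mathbb E(J\mid\mathcal F_\tau)$ gives $e_\tau\le C(T-\tau)$. These indices contribute $O\{T\log(T/L)\}=o(T\log T)$ to (3).

For $\tau\ge\sigma$, use the predictor $Y_\tau$. By Hölder's inequality and Lemma B.1, the error in (B.4) has $L^2$ norm $o(1)\sqrt{T-\tau}$, uniformly in $\tau$. Since $P$ is $\mathcal F_\sigma$-measurable, for fixed $m$ we have
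$$
\mathbb E\|(R-R_\tau)P\|^2=\sum_{s>\tau}\mathbb E\operatorname{tr}(P\Sigma_{s,\sigma})\le(T-\tau)\{\mathbb E\operatorname{tr}(P\Gamma)+\varepsilon_m\}+Cm .
$$
The last term accounts for indices within distance $m$ of $\sigma$ or $T$. With (B.3), this gives
$$
e_\tau\le(T-\tau)\{\mathbb E\psi(G)+\varepsilon_m+o(1)\}+Cm .
$$
Substitution in (3) yields $\limsup_T\mathcal V(Y)/(T\log T)\le\mathbb E\psi(G)+\varepsilon_m$. Let $m\to\infty$, apply (B.5), and let $\eta\to0$. ∎

### B.4 The Lower Bound in Probability

Put $\lambda=\lambda_{N+1}(\Gamma)$, which we may assume positive.

*Step 1: A pathwise inequality.* The space $\ker S_\tau$ meets the span of the leading $N+1$ eigenvectors of $\Gamma$ nontrivially. Choose an $\mathcal F_\tau$-measurable unit vector $v_\tau$ in this intersection. Then $C_\tau v_\tau=0$ and $v_\tau^\top\Gamma v_\tau\ge\lambda$. For $\tau\ge T/2$,
$$
\sum_{t>\tau}\|J_t-J/T\|\ge\Big\|C_\tau-\frac\tau TJ\Big\|\ge\tfrac12|Jv_\tau| .
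$$
Hardy's inequality states that $\sum_m(m^{-1}\sum_{i\le m}a_i)^2\le4\sum_ia_i^2$. Applied backward from $T$, it gives
$$
\mathcal D\ge\frac T{16}\sum_{m\le T/2}\frac{|Jv_{T-m}|^2}{m^2}. \tag{B.6}
$$

*Step 2: Anticoncentration.* For $\tau=T-m$, condition (7) gives
$$
J=\sum_{t\le\tau}Z_t+U+e,\qquad U=\sum_{i=1}^m\zeta_i(x_{\tau+1:\tau+i}),\qquad\|e\|_2\le C.
$$
The vector $U$ is independent of $\mathcal F_\tau$, and its law depends only on $m$. It is within $O(1)$ in $L^2$ of a copy of the gradient at depth $m$. Thus $(U-m\mu)/\sqrt m$ has the Gaussian limit in Lemma B.1.

Fix $\eta>0$. The unit vectors $v$ with $v^\top\Gamma v\ge\lambda$ form a compact set. Passing to convergent subsequences of such vectors and bounding the normal density gives
$$
\limsup_m\ \sup_{v,\ a\in\mathbb R}\mathbb P\{|Uv-a|\le2\eta\sqrt{m\lambda}\}\le\frac{4\eta}{\sqrt{2\pi}}<2\eta .
$$
Condition on $\mathcal F_\tau$ and apply Chebyshev's inequality to $e$. For all large $m$, uniformly over depths and realizations,
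$$
\mathbb P\{|Jv_{T-m}|\le\eta\sqrt{m\lambda}\}\le2\eta . \tag{B.7}
$$

*Step 3: Combination.* Give each index $m\le T/2$ the weight $1/m$. By Markov's inequality, with probability at least $1-4\eta-o(1)$, the indices at which the event in (B.7) occurs carry at most half of the total weight. In that case, (B.6) gives, for large $T$,
$$
\mathcal D\ge\frac{\eta^2\lambda}{32}\,TH_{\lfloor T/2\rfloor}\ge\frac{\eta^2\lambda}{33}\,T\log T .
$$
Take $\eta=\sqrt{33c}$ and use $4\sqrt{33}<23$. ∎

### B.5 Fading Memory in Contracting Networks

Let $h_t=F(w,h_{t-1},x_t)$ and $r_t=r(w,h_{t-1},x_t)$. At $w_0$, suppose that $F$ preserves a bounded convex set containing $h_0$. On this set, suppose the first derivatives of $F$ and $r$ in $(w,h)$ are bounded and Lipschitz in $h$, uniformly in the input. Finally, suppose $\|\partial_hF\|_{\rm op}\le\rho$ for some $\rho\in(0,1)$.

Define $\zeta_m$ by restarting the network from $h_0$ on the last $m$ inputs. After $i$ common inputs, the original and restarted states differ by at most $C\rho^i$. Their sensitivities obey $S_t=\partial_hF\,S_{t-1}+\partial_wF$ and are bounded. The norm $d_i$ of their difference therefore satisfies $d_i\le\rho d_{i-1}+C\rho^{i-1}$. Hence (7) holds with $\delta_m=C(m+1)\rho^m$.

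## C Proof of Theorem 3

The upper bound on $\kappa_N^2$ follows from Proposition 3.1(c).

*Step 1: Full rank at lag two.* For a standard normal variable $\xi$, let $c_0$ be the minimum over $|a|\le K$ of the smallest eigenvalue of the covariance matrix of
$$
\big(\tanh(a+\xi),\ \tanh^2(a+\xi)\big).
$$
No nonzero linear combination of these two variables is constant. Continuity and compactness give $c_0>0$.

Put $D_t=\operatorname{diag}(1-h_{t,i}^2)$. The derivative of $f_W$ in a direction $U\in\mathbb R^{n\times n}$ is
$$
J[U]=\mathbf 1^\top D_Ty,\qquad y=WD_{T-1}\beta+Uh_{T-1}.
$$
Here $\beta$ is the total derivative of $Wh_{T-2}$ in direction $U$, which is $\mathcal F_{T-2}$-measurable.

Given $\mathcal F_{T-1}$, the vector $y$ is fixed and the diagonal entries of $D_T$ are independent. Hence $\mathbb E(\Delta_T[U]^2\mid\mathcal F_{T-1})\ge c_0\|y\|^2$. Given $\mathcal F_{T-2}$, the coordinates of $h_{T-1}$ are independent, so
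$$
\mathbb E(y_i^2\mid\mathcal F_{T-2})\ge\sum_j\operatorname{Var}\big(U_{ij}h_{T-1,j}-W_{ij}\beta_jh_{T-1,j}^2\mid\mathcal F_{T-2}\big)\ge c_0\sum_jU_{ij}^2 .
$$
Thus $\Sigma_{T,T-2}\succeq c_0^2I_{n^2}$. In particular, $\mathbb E\|J\|^2\ge c_0^2n^2$.

*Step 2: The lower bound.* In (9), $J_t$ is the outer product of $h_{t-1}$ and a backpropagated vector of norm at most $\sqrt n\rho^{T-t}$. Therefore $\|J_t\|\le n\rho^{T-t}$ and $\|J\|\le n/(1-\rho)$. The term $s=T$, $\tau=T-2$ in (4) has weight $(T-2)/2\ge T/6$. It gives
$$
\kappa_N^2-1\ge\tfrac16c_0^2(1-\rho)^2\,T(1-N/n^2).
$$

*Step 3: Averaged weights.* In (10), $\bar W_t$ is the mean of the first $t$ copies of $W$. The network computes the same function as (9), and its contributions are $\tilde J_s=\sum_{t\ge s}J_t/t$. Consequently,
$$
T\tilde J_s-J=\sum_{t\ge s}\frac{T-t}{t}J_t-\sum_{t<s}J_t .
$$
For $0\le i<T$, we have $i/(T-i)\le i(i+1)/T$. The bound on $\|J_t\|$ then gives $\|T\tilde J_s-J\|\le Cn(T^{-1}+\rho^{T-s})$. Hence
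$$
\mathcal D=\frac1T\sum_s\|T\tilde J_s-J\|^2\le\frac{Cn^2}{T}.
$$
Dividing by $\mathbb E\|J\|^2\ge c_0^2n^2$ completes the proof. ∎
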